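# An Elementary Proof of the VC-Dimension Bound for modReLU Complex Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A modReLU unit changes the modulus of a complex number and keeps its phase, so a deep modReLU network computes nested square roots. Altunören [2] proved that such a network with $W$ real parameters has VC-dimension $O(W^2\log W)$, using quantitative quantifier elimination and the Goldberg–Jerrum theorem. We give a short proof that uses neither, and that quotes no other result of real algebraic geometry or learning theory. The square roots are removed one at a time by squaring. The resulting sign vectors are counted using the vanishing of the gradient at a maximum and the dimension of a space of monomials. The argument also removes the logarithm: the VC-dimension is at most $3W^2$ for every architecture. An example shows that the order $W^2$ is attained.

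## 1 Introduction

Complex-valued networks are designed for signals whose phase matters. The modReLU activation [4; 13] suits such signals because it acts on the modulus alone. In real coordinates, however, it involves a square root and a division. The VC-dimension bounds for piecewise-polynomial activations [5] therefore do not cover it.

**The existing proof.** The bound $O(W^2\log W)$ is Theorem 2 of Altunören [2], whose proof is the only one we know. That proof describes the forward pass by an existential formula with five auxiliary variables per hidden unit. It eliminates all of these variables at once by singly exponential quantifier elimination [6, Theorem 14.16]. It then applies the theorem of Goldberg and Jerrum [9], which rests on Warren's bound for sign patterns [14].

**Why squaring is enough.** The auxiliary variables come in a natural order, and each unit introduces just one square root. The sign of $A+B\sqrt q$ can be read from the signs of $A$, $B$ and $\pm(A^2-B^2q)$. Applying this to one unit multiplies the sum of the degrees of all polynomials in use by a constant. That sum is the only quantity we need to track.

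**Contributions.**

- We give a self-contained proof of the main theorem of [2], for the same class and including the discontinuous case of a positive modReLU bias.
- The proof yields the stronger bound $3W^2$.
- We show separately that this bound is optimal up to a constant, as a bound in $W$ alone.

The squaring step and the counting device are both classical, and Section 4 gives their sources. Our contribution is to show that they suffice.

## 2 Preliminaries

**Notation.** As in [2], $\operatorname{sign}(t)=+1$ for $t\ge0$ and $\operatorname{sign}(t)=-1$ for $t<0$. A complex variable always stands for two real variables, its real and imaginary parts. Polynomials and their degrees refer to these real variables. Constants, including $0$, have degree $0$. Logarithms are to base $2$.

**VC-dimension.** A class of $\{\pm1\}$-valued functions *shatters* $m$ points if it realizes all $2^m$ labelings of them. Its VC-dimension is the supremum of all such $m$.

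**Sign vectors.** The *sign vector* of real polynomials $p_1,\dots,p_s$ at a point $v$ is $(\operatorname{sign}p_1(v),\dots,\operatorname{sign}p_s(v))$. The following estimate is a crude form of Warren's bound, and it has a direct proof.

**Lemma 1 (Counting sign vectors)** *Polynomials $p_1,\dots,p_s$ on $\mathbb R^W$ whose degrees sum to at most an integer $D$ have at most $(2D+1)^W$ distinct sign vectors.*

**Proof.** Let $T$ contain one point for each sign vector that occurs. Add a small $\varepsilon>0$ to every $p_i$, so that the signs on $T$ are unchanged and no $p_i$ vanishes at a point of $T$. Put $P=p_1\cdots p_s$, and choose $\delta>0$ so small that

$$G(\theta)=P(\theta)^2-\delta\sum_{k=1}^W\theta_k^{2D+2}$$

is positive on $T$. Since $\deg P^2\le 2D$, we have $G(\theta)\to-\infty$ as $\|\theta\|\to\infty$.

For each $t\in T$, therefore, $G$ attains its maximum over the closed set $\{\theta: p_i(t)p_i(\theta)\ge0\text{ for all }i\}$ at some point $t^*$. From $G(t^*)\ge G(t)>0$ we get $P(t^*)\ne0$. So $t^*$ is an interior point of that set and has the same sign vector as $t$. The points $t^*$ thus form a set $T^*$ of $|T|$ distinct critical points of $G$. On $T^*$,

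$$\theta_k^{2D+1}=\frac{1}{(2D+2)\delta}\,\frac{\partial (P^2)}{\partial\theta_k}\qquad(k=1,\dots,W).$$

The right side has lower degree than the left. By repeated substitution, every polynomial agrees on $T^*$ with a linear combination of the $(2D+1)^W$ monomials whose exponents are all at most $2D$. Every real function on a finite set is the restriction of a polynomial, so these monomials span $\mathbb R^{T^*}$. Hence $|T|=|T^*|\le(2D+1)^W$. $\square$

**Complex-valued neural networks and modReLU.** For $u\in\mathbb C$ and $\beta\in\mathbb R$, let

$$\sigma(u;\beta)=\begin{cases}(|u|+\beta)\,u/|u|,& u\ne0\text{ and }|u|+\beta\ge0,\\ 0,&\text{otherwise.}\end{cases}$$

We call the gate *active* in the first case. Fix a depth $L\ge1$ and positive widths $n_0=d,n_1,\dots,n_L=1$. On input $z^{(0)}=x\in\mathbb C^d\cong\mathbb R^{2d}$, the network computes

$$z^{(\ell)}=\sigma\big(M^{(\ell)}z^{(\ell-1)}+b^{(\ell)};\beta^{(\ell)}\big)\quad(1\le \ell<L),\qquad h_\theta(x)=\operatorname{sign}\Re\big(M^{(L)}z^{(L-1)}+b^{(L)}\big).$$

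Here $\sigma$ acts coordinatewise, $M^{(\ell)}\in\mathbb C^{n_\ell\times n_{\ell-1}}$, $b^{(\ell)}\in\mathbb C^{n_\ell}$ and $\beta^{(\ell)}\in\mathbb R^{n_\ell}$. The vector $\theta\in\mathbb R^W$ lists the real coordinates of all these parameters, and $\mathcal H^{\rm modR}_{W,L}=\{h_\theta:\theta\in\mathbb R^W\}$.

Let $U=n_1+\dots+n_{L-1}$ be the number of hidden units. Each hidden unit has at least five real parameters and the output unit has at least four, so

$$W\ge5U+4.\tag{1}$$

## 3 VC-dimension upper bound

**Proof strategy.** The label is the sign of a quadratic polynomial in the parameters and the values of the last hidden layer. We remove the hidden units from last to first, until the label is determined by signs of polynomials in the parameters and the input. Lemma 1 then counts the labelings.

**Theorem 1 (VC-dimension of modReLU networks)** *For every architecture with $W$ real parameters and $U$ hidden units,*

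$$\operatorname{VCdim}\big(\mathcal H^{\rm modR}_{W,L}\big)\le 10\,WU+2W\log(10W)\le3W^2.$$

*In particular, the bound $CW^2\log W$ of [2, Theorem 2] holds with a universal constant $C$.*

### 3.1 Polynomial representation of the decision map

Say that $f:\mathbb R^n\to\{\pm1\}$ has *cost at most $D$* if $f(v)$ is determined by the sign vector at $v$ of a finite list of polynomials whose degrees sum to at most $D$. Constant polynomials can be dropped from the list. Substituting polynomials of degree at most $2$ for the variables at most doubles the cost.

**Lemma 2 (One gate)** *If $f(v,z)$, with $v\in\mathbb R^n$ and $z\in\mathbb C$, has cost at most $D$, then $(v,u,\beta)\mapsto f(v,\sigma(u;\beta))$ has cost at most $13D+5$.*

**Proof.** Put $r=|u|$ and $q=r^2=(\Re u)^2+(\Im u)^2$. The gate is active exactly when $q>0$ and at least one of $\beta\ge0$, $q\ge\beta^2$ holds. This is decided by the signs of $-q$, $\beta$ and $q-\beta^2$, whose degrees sum to $5$.

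Let $p(v,z)$ be a polynomial of degree $e\ge1$ in the list for $f$. We must recover the sign of $p(v,\sigma(u;\beta))$. If the gate is inactive, this is the sign of $p(v,0)$. If the gate is active, then $r>0$ and it is the sign of

$$r^e\,p\big(v,(r+\beta)u/r\big).$$

In this expression, a monomial of $p$ of degree $k$ in $z$ becomes $r^{e-k}(r+\beta)^k$ times the same monomial in $(v,u)$. So the expression is a polynomial of degree at most $2e$ in $(v,u,\beta,r)$. Replacing $r^2$ by the quadratic $q$ throughout puts it in the form $A+Br$, where $A$ and $B$ are polynomials in $(v,u,\beta)$ of degrees at most $2e$ and $2e-1$.

Now $A+Br\ge0$ if and only if $A\ge|Br|$ or $Br\ge|A|$. With $\Delta=A^2-B^2q$, this reads

$$A+Br\ge0\iff(A\ge0\text{ and }\Delta\ge0)\ \text{ or }\ (B\ge0\text{ and }-\Delta\ge0).$$

It therefore suffices to replace each $p$ by the five polynomials $p(v,0),A,B,\Delta,-\Delta$. Their degrees sum to at most $e+2e+2e+4e+4e=13e$. $\square$

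**Lemma 3 (Decision map)** *The function $(\theta,x)\mapsto h_\theta(x)$ has cost at most $2\cdot32^U$.*

**Proof.** Number the hidden units $1,\dots,U$ layer by layer, and regard their outputs $z_1,\dots,z_U$ as free variables. The output unit defines a function $f_U(\theta,x,z_1,\dots,z_U)$, which is the sign of a quadratic polynomial and so has cost at most $2$. For $j=U,\dots,1$, set

$$f_{j-1}(\theta,x,z_1,\dots,z_{j-1})=f_j\big(\theta,x,z_1,\dots,z_{j-1},\sigma(u_j;\beta_j)\big),$$

where $u_j$ and $\beta_j$ are the pre-activation and the modReLU bias of unit $j$. Then $f_0(\theta,x)=h_\theta(x)$.

Both $u_j$ and $\beta_j$ are polynomials of degree at most $2$ in $(\theta,x,z_1,\dots,z_{j-1})$. If $f_j$ has cost at most $D$ with $D\ge2$, then by Lemma 2 and substitution $f_{j-1}$ has cost at most $2(13D+5)\le32D$. The claim follows after $U$ steps. $\square$

### 3.2 Proof of the VC-dimension bound

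Suppose that $x_1,\dots,x_m$ are shattered, with $m\ge1$. Substitute each $x_i$ into the polynomials of Lemma 3. This gives polynomials in $\theta$ whose degrees sum to at most $2m\cdot32^U$ and whose sign vector determines all $m$ labels. By Lemma 1,

$$2^m\le\big(4m\cdot32^U+1\big)^W\le\big(5m\cdot32^U\big)^W.$$

Taking logarithms and using $\log t\le t$, we obtain

$$m\le5WU+W\log(10W)+W\log\frac m{2W}\le5WU+W\log(10W)+\frac m2.$$

This proves the first inequality of Theorem 1. By (1), $5U\le W-4$ and $W\ge4$, and the latter gives $\log(10W)\le4+W/2$. Hence $2W\big(5U+\log(10W)\big)\le3W^2$. $\square$

**Comparison with the proof by quantifier elimination.** Lemmas 2 and 3 replace both the existential encoding and the quantifier-elimination theorem used in [2]. Lemma 1 and the calculation above replace the Goldberg–Jerrum theorem.

A reader who accepts the latter theorem, as [2] does, needs only Section 3.1. In the form given in [3, Theorem 8.3], it says that if $h_\theta(x)$ is a fixed Boolean function of the signs of $s$ polynomials of degree at most $e$ in $\theta\in\mathbb R^W$, then the VC-dimension is at most $2W\log(12se)$. Lemma 3 gives $s,e\le2\cdot32^U$, and hence the bound $20WU+12W$.

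### 3.3 Lower bounds and comparison

The following example plays no part in the proof of Theorem 1. It adapts the standard bit-extraction method [11; 5], using the iterated tent map as in [12].

**Proposition 1 (The quadratic order is attained)** *For every $n\ge1$ there is an architecture with $W=18n-2$ parameters and VC-dimension at least $n^2$.*

**Proof.** Take input dimension $n$ and $n$ hidden layers of width $2$. The weights, biases and modReLU biases contribute $12n-4$, $4n+2$ and $2n$ real parameters respectively.

The tent map $\tau(t)=\min(2t,2-2t)$ sends $[0,1]$ to itself, and on that interval

$$\tau(t)=2\sigma(t+1;-1)-4\sigma(t+\tfrac12;-1).$$

So for any $a\in[0,1]^n$, the network can compute $\operatorname{sign}\big(\tau^n(a\cdot x)-\tfrac12\big)$ on all real inputs $x$ with $a\cdot x\in[0,1]$. Here $\tau^n$ is the $n$-th iterate.

Consider the $n^2$ inputs $2^{k-n}\mathbf e_i$, where $\mathbf e_1,\dots,\mathbf e_n$ are the coordinate vectors and $0\le k<n$. On such an input the first $n-k$ applications of $\tau$ double their argument, so the label is $\operatorname{sign}\big(\tau^k(a_i)-\tfrac12\big)$.

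Every point of $(0,1)$ has one $\tau$-preimage in $(0,\tfrac12)$ and one in $(\tfrac12,1)$. For each $i$, start from $\tfrac12$ and take $n$ successive preimages, on the sides prescribed by the desired labels for $k=n-1,\dots,0$. Taking the last preimage as $a_i$ realizes these labels. $\square$

Together with Theorem 1, this shows that the largest VC-dimension of a modReLU architecture with at most $W$ parameters is $\Theta(W^2)$.

## 4 Discussion and related work

**Square roots in VC-dimension bounds.** Removing radicals by squaring is an old device. Driemel, Nusser, Phillips and Psarros [8] and Brüning, Cheng, Driemel and Huang [7] use it to bound the VC-dimension of geometric range spaces whose predicates contain a bounded number of roots. Lemma 2 is the same device, arranged so that it can be iterated through a network.

Alon, Defant, Kravitz and Zhu [1] count strict sign patterns of sums of non-nested radicals, by multiplying conjugates and applying Warren's theorem. The Pfaffian method of Karpinski and Macintyre [10] handles more general functions. It rests on deeper results, and its bounds have order $W^2U^2$ already for sigmoid networks.

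**Counting sign vectors.** Lemma 1 is not a new estimate, and Warren's bounds [14] are finer. Perturbing by a sum of high even powers, so that the critical equations reduce every monomial to one with bounded exponents, is an idea from the critical point method; see [6, Chapter 12]. We need only one point per sign vector and no algorithm. This is why the argument requires no infinitesimals, genericity assumptions or Bézout theorem.

**Relation to bounds for real networks.** The term $WU$ in Theorem 1 parallels the $O(WU)$ bound of Bartlett, Harvey, Liaw and Mehrabian [5] for piecewise-linear networks. The principle that a constant-factor growth in degree per step gives a bound of the form "parameters times steps" goes back to Goldberg and Jerrum [9], who applied it to programs with arithmetic operations and comparisons.

**Limitations and outlook.** Altunören [2] asks whether the upper bound can be brought down to $O(WL\log W)$. Theorem 1 gives this when all hidden widths are $O(\log W)$, because then $U=O(L\log W)$. We do not settle the question for wider networks, since our argument loses a constant factor in degree at every unit rather than at every layer.

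**Reproducibility Statement.** Theorem 1 and Proposition 1 are proved in full above, and neither proof depends on a cited result.
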